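\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib}
\newcommand{\bs}{\boldsymbol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\vt}{\mathbf{t}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vk}{\mathbf{k}}
\newcommand{\vQ}{\mathbf{Q}}
\newcommand{\vX}{\mathbf{X}}
\newcommand{\Gal}{\mathcal{G}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\mvn}{\text{MVN}}
\newtheorem{Prop}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Definition}{Definition}

\title{Sharp Identifiability for Mixtures of Joint Generalized Hyperbolic Models via a Rank Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Finite mixtures of joint generalized hyperbolic distributions are shown to be identifiable when neither the number of components nor the subspace dimensions are known. This is a special case of a necessary and sufficient rank criterion for components built from any number of independent weights, acting on arbitrary and possibly overlapping subspaces, with unknown Gaussian noise. When the quadratics attached to the weights are coprime, all linear relations among such distributions are found. The mixtures of joint generalized hyperbolic distributions with singular Fisher information are also determined exactly. On compact parameter sets, the subspace dimensions can be estimated consistently, and all other parameters at rate $n^{-1/2}$ outside the singular set.
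\end{abstract}

\section{Introduction}

In model-based clustering, each component of a finite mixture is read as a cluster. This reading requires identifiability, which is equivalent to linear independence of the component distributions \citep{yakowitz68}. Identifiability has been established for several elliptical families \citep{holzmann06} and for the generalized hyperbolic distribution \citep[GHD;][]{browne15}, in which one random weight scales all directions. Models with one weight per direction are developed by \citet{schmidt06}, \citet{forbes14}, \citet{wraith15} and \citet{tortora19}, and the last of these papers treats identifiability for multiple scaled and coalesced GHDs. For high-dimensional data, \citet{tang17} combine multiple weights with the subspace approach of \citet{bouveyron07}. Their joint generalized hyperbolic distribution (JGHD) has separate weights for $q$ orthogonal directions and one more for the orthogonal complement. Their Proposition~1 states that a mixture of JGHDs (MJGHD) is identifiable provided that the dimension $q_g$ of each component is chosen correctly.

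We remove this proviso and determine how far the conclusion extends. The components may have any number of weights, with scale matrices of any rank and in any position. Their finite mixtures are identifiable if and only if an explicit matrix has full column rank (Proposition~\ref{p1}), and every JGHD satisfies this condition (Corollary~\ref{c1}). With more weights than dimensions the condition always fails. For coprime quadratics, identifiability is then restored by confining the index parameters to a half-open interval of length two, and closing the interval destroys it again. We also show that the Fisher information of an MJGHD is singular exactly when two components differ only in their indices, and by an integer vector of $\ell_1$-norm at most two (Proposition~\ref{p2}).

\citet{tang17} separate components by three coefficients in an expansion of the characteristic function along a ray. These coefficients do not involve the skewness parameters, and our proofs do not rest on that argument or on the other identifiability results above. We use differential Galois theory, whose application to Bessel functions goes back to \citet{kolchin68}; see also \citet[Sec.~1.8]{katz90}. Step~3 of Lemma~\ref{l2} follows Kolchin's method. \citet{binyamini26} apply that method, together with monodromy at the zeros of the arguments, to Bessel functions of generic order; here every real order is needed. On the statistical side, index-shift identities, the splitting of relations modulo integers, and restrictions to a box appear for Dirichlet mixtures in \citet{nguyen26}. Singularities caused by shapes that differ by one appear for gamma mixtures in \citet{ho16} and for multivariate logistic mixtures in \citet{shi26}.

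\section{Mixtures of Generalized Hyperbolic Models with Several Weights}

\subsection{A Summed Generalized Hyperbolic Distribution}

For $\lambda\in\R$ and $\operatorname{Re}z>0$, let
\[
F_\lambda(z)=\int_0^\infty w^{\lambda-1}e^{-1/w-zw}\,dw=2z^{-\lambda/2}K_\lambda(2\sqrt z),
\]
where $K_\lambda$ is the modified Bessel function. For $\lambda<0$, the integral also converges when $\operatorname{Re}z=0$. Differentiation and integration by parts give
\begin{equation}\label{rec}
\partial_zF_\lambda=-F_{\lambda+1},\qquad zF_\lambda=(\lambda-1)F_{\lambda-1}+F_{\lambda-2}.
\end{equation}
We write $F_{\bs\lambda}(\vz)=\prod_jF_{\lambda_j}(z_j)$ and $\vw^{\bs\lambda}=\prod_jw_j^{\lambda_j}$. A prime always denotes a transpose.

\begin{Definition}\label{d1}
A $p$-dimensional vector $\vX$ has a summed generalized hyperbolic distribution (SGHD) with $m\ge0$ terms if
\[
\vX=\bs\xi+\mathbf V_0+\sum_{j=1}^m\left(W_j\bs\alpha_j+\sqrt{W_j}\,\mathbf V_j\right),
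\]
where all variables are independent, $\mathbf V_j\sim\mvn(\bs0,\bs\Sigma_j)$, and $W_j$ has density proportional to $w^{\lambda_j-1}e^{-1/w-\psi_jw}$. The matrices $\bs\Sigma_j$ are positive semidefinite, and are nonzero for $j\ge1$. For each $j\ge1$, one of the following holds:
\begin{itemize}
\item $\psi_j>0$, in which case every $\lambda_j\in\R$ is admissible;
\item $\psi_j=0$, and $\bs\alpha_j\ne\bs0$ or $\operatorname{rank}\bs\Sigma_j\ge2$, in which case every $\lambda_j<0$ is admissible.
\end{itemize}
\end{Definition}

The first case covers all generalized inverse Gaussian weights, after rescaling. The second gives skew-$t$ and multivariate $t$ terms. Conditioning on the weights shows that the characteristic function is
\begin{equation}\label{cf}
\varphi(\vt)=e^{P(\vt)}\frac{F_{\bs\lambda}(\vQ(\vt))}{F_{\bs\lambda}(\bs\psi)},
\end{equation}
where $\vQ=(Q_1,\ldots,Q_m)$ and
\[
P(\vt)=i\bs\xi'\vt-\tfrac12\vt'\bs\Sigma_0\vt,\qquad
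Q_j(\vt)=\psi_j-i\bs\alpha_j'\vt+\tfrac12\vt'\bs\Sigma_j\vt.
\]
We call $(P,\vQ)$ the \emph{frame}; it records every parameter except the indices $\bs\lambda$. Parameters that differ only in the order of the terms are regarded as equal.

\begin{Definition}\label{d2}
A frame has full rank if, for some $\vv\in\R^p$,
\begin{equation}\label{rank}
\operatorname{rank}\,[\,\bs\alpha_1+\bs\Sigma_1\vv,\ \ldots,\ \bs\alpha_m+\bs\Sigma_m\vv\,]=m.
\end{equation}
It is coprime if no two of $Q_1,\ldots,Q_m$ have a common nonconstant factor in $\C[\vt]$.
\end{Definition}

\begin{Lemma}\label{l1}
(a) Each $Q_j$ is squarefree. (b) A frame has full rank if and only if no nonzero real polynomial $R$ satisfies $R(\vQ)\equiv0$. (c) A frame of full rank is coprime. (d) A frame has full rank if, for each $j\ge1$, the range of $\bs\Sigma_j$ is not contained in the sum of the ranges of $\bs\Sigma_1,\ldots,\bs\Sigma_{j-1}$.
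\end{Lemma}

\begin{proof}
We use the real polynomials $Q_j^*(\vv)=Q_j(-i\vv)=\psi_j-\bs\alpha_j'\vv-\vv'\bs\Sigma_j\vv/2$. A greatest common divisor of real polynomials can be taken to be real.

(a) If $Q_j^*$ has a repeated factor, then $Q_j^*=-L^2$ for a real affine function $L$. Because $\psi_j\ge0$, we get $L(\bs0)=0$. Then $\psi_j=0$, $\bs\alpha_j=\bs0$ and $\operatorname{rank}\bs\Sigma_j=1$, which Definition~\ref{d1} excludes.

(b) The columns in \eqref{rank} are the gradients of the $-Q_j^*$. By the Jacobian criterion, real polynomials are algebraically independent if and only if their gradients are linearly independent at some point.

(c) Suppose that $Q_1^*$ and $Q_2^*$ share a factor. Either they are proportional, or $Q_j^*=LL_j$ for $j=1,2$ with real affine $L,L_1,L_2$. In the second case, the quadratic part of $LL_j$ is semidefinite, so the linear parts of $L$ and $L_j$ are proportional. Both $Q_1^*$ and $Q_2^*$ are then polynomials in $L$. In either case their gradients are everywhere linearly dependent.

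(d) For almost every $\vv$, each $\bs\Sigma_j\vv$ lies outside the sum of the preceding ranges. These $m$ vectors are therefore linearly independent, and \eqref{rank} holds at a large multiple of $\vv$.
\end{proof}

\subsection{The JGHD as a Special Case}

Let $0\le q\le p-1$, and let $\bs\Gamma$ be an orthogonal matrix with columns $\bs\gamma_1,\ldots,\bs\gamma_p$. The JGHD of \citet{tang17} is the law of $\bs\Gamma(\bs\mu+\bs\Delta\bs\beta+\bs\Delta^{1/2}\mathbf Z)$, where
\[
\mathbf Z\sim\mvn(\bs0,\operatorname{diag}(\phi_1,\ldots,\phi_q,b,\ldots,b)),\qquad
\bs\Delta=\operatorname{diag}(A_1,\ldots,A_q,A_{q+1},\ldots,A_{q+1}).
\]
All variables are independent, and $A_j$ has density proportional to $w^{\lambda_j-1}\exp\{-\Omega_j(w+1/w)/2\}$ with $\Omega_j>0$. Their $(\omega_0,\lambda_0,b)$ is written here as $(\Omega_{q+1},\lambda_{q+1},\phi_{q+1})$. Put $\bs\Pi_j=\bs\gamma_j\bs\gamma_j'$ for $j\le q$ and $\bs\Pi_{q+1}=\sum_{k>q}\bs\gamma_k\bs\gamma_k'$. Setting $W_j=2A_j/\Omega_j$ exhibits the JGHD as an SGHD with $m=q+1$, $\bs\Sigma_0=\bs0$ and
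\begin{equation}\label{dict}
\bs\xi=\bs\Gamma\bs\mu,\qquad\psi_j=\frac{\Omega_j^2}{4},\qquad
\bs\alpha_j=\frac{\Omega_j}{2}\bs\Pi_j\bs\Gamma\bs\beta,\qquad
\bs\Sigma_j=\frac{\Omega_j\phi_j}{2}\bs\Pi_j.
\end{equation}
Its frame has full rank by Lemma~\ref{l1}(d). The case $q=p-1$ is the multiple scaled GHD.

\subsection{Products of Bessel Functions}

A \emph{type} $\tau$ consists of a coprime frame $(P,\vQ)$ together with a residue class $\nu_j+\Z$ for each $Q_j$, the order of the terms being ignored. Let $\mathcal S_\tau$ be the set of finite sums of functions
\[
R(\vt)\,e^{P(\vt)}\prod_{j=1}^m y_j(Q_j(\vt)),\qquad R\in\C[\vt],\quad
y_j\in\{F_\nu,\ \partial_\nu F_\nu:\nu\in\nu_j+\Z\}.
\]
These functions are defined for almost every $\vt\in\R^p$, and identities between them are understood in that sense.

\begin{Lemma}\label{l2}
(a) If $\tau_1,\ldots,\tau_N$ are distinct types, $f_k\in\mathcal S_{\tau_k}$ and $\sum_kf_k=0$, then every $f_k=0$.

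(b) For a coprime frame and any $\bs\nu\in\R^m$, the $2^m$ functions $F_{\bs\nu+\bs\epsilon}(\vQ)$, $\bs\epsilon\in\{0,1\}^m$, are linearly independent over $\C[\vt]$.
\end{Lemma}

The proof uses one result from Picard--Vessiot theory \citep[Proposition~1.22 and Theorem~1.27]{put03}. Let $\mathcal E$ be a field of meromorphic germs that is generated over $\C(s)$ by the full solution spaces of finitely many homogeneous linear differential equations with coefficients in $\C(s)$, and by the derivatives of these solutions. Let $\Gal$ be the group of automorphisms of $\mathcal E$ that fix $\C(s)$ and commute with $\partial_s$. Then
\begin{equation}\label{fixed}
\text{every element of $\mathcal E$ fixed by $\Gal$ belongs to $\C(s)$.}
\end{equation}
The series and asymptotic expansions of Bessel functions used below are in \citet{watson44}.

\begin{proof}[Proof of Lemma~\ref{l2}]
Only finitely many polynomials $P$ and $Q$ occur. The set $D$ on which every $Q$ has positive real part is the complement of finitely many proper linear subspaces, and all our functions are continuous on $D$. Take $\vt_0,\vt_1$ in an open ball contained in $D$. Then $\vt_0+s\vt_1\in D$ for all $s\ge0$. For almost every such pair, the restrictions to the line $\vt=\vt_0+s\vt_1$ have the following properties:
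\begin{itemize}
\item[(i)] each $Q$ is a quadratic in $s$ with positive leading coefficient;
\item[(ii)] within each type, $\prod_jQ_j$ has only simple roots in $\C$;
\item[(iii)] distinct $Q$'s remain distinct, and distinct $P$'s have a nonconstant difference.
\end{itemize}
For (ii), the product is squarefree by Lemma~\ref{l1}(a) and coprimality. Thus, for fixed $\vt_1$ satisfying (i), its discriminant in $s$ is a nonzero polynomial in $\vt_0$. For (iii), recall that $P(\bs0)=0$. It suffices to prove both assertions on such a line, because evaluation at $s=0$ then gives them at almost every $\vt_0$. From now on, all functions are germs in $s$ at $s=0$.

\emph{Step 1: the solution spaces.} Let $L_\nu=z\partial_z^2+(\nu+1)\partial_z-1$. By \eqref{rec}, $L_\nu F_\nu=0$, and differentiating in $\nu$ gives $L_\nu\partial_\nu F_\nu=F_{\nu+1}$. Define
\[
V(Q,\nu)=\{y\circ Q:L_\nu y=0\},\qquad \widehat V(Q,\nu)=\{y\circ Q:L_{\nu+1}L_\nu y=0\},
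\]
with $y$ holomorphic on $\operatorname{Re}z>0$. Under composition with $Q$, the operator $\partial_z$ becomes $\mathcal D_Q=(\partial_sQ)^{-1}\partial_s$. Hence these are full solution spaces, of dimensions two and four, of equations over $\C(s)$. Let $\mathcal E$ be generated by the functions $e^P$ and the spaces $\widehat V(Q,\nu)$ that occur, and let $\Gal$ be its group. Each solution space, including $\C e^P$, is stable under $\Gal$.

We have $\partial_zL_\nu=L_{\nu+1}\partial_z$, and $L_\nu$ annihilates no nonzero constant. Therefore $\mathcal D_Q$ is an isomorphism of $\Gal$-modules from $V(Q,\nu)$ to $V(Q,\nu+1)$. Also, $L_\nu$ maps $\widehat V(Q,\nu)$ onto $V(Q,\nu+1)$ with kernel $V(Q,\nu)$. Thus $\widehat V(Q,\nu)$ is an extension of $V(Q,\nu)$ by itself, and the $\Gal$-module
\[
U_\tau=\C e^P\otimes V(Q_1,\nu_1)\otimes\cdots\otimes V(Q_m,\nu_m)
\]
depends, up to isomorphism, only on the type $\tau$.

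\emph{Step 2: $U_\tau$ is irreducible.} The equation $L_\nu y=0$ has the solutions
\[
E_\nu(z)=\sum_{k\ge0}\frac{z^k}{k!\,\Gamma(k+\nu+1)}\qquad\text{and}\qquad z^{-\nu}E_{-\nu}(z).
\]
Let $T$ denote continuation of solutions once around $z=0$. If $\nu\notin\Z$, these two solutions are eigenvectors of $T$ with distinct eigenvalues $1$ and $e^{-2\pi i\nu}$. If $\nu\in\Z$, they coincide, and $T$ is a nontrivial unipotent map because $K_\nu$ has a logarithmic term. In all cases $T$ is not scalar, $\det T=e^{-2\pi i\nu}$, and each eigenline is spanned by one of the displayed solutions.

For each root $\rho$ of any of the $Q$'s, choose a loop based at $0$ that winds once around $\rho$ and zero times around all other roots. Continuation along it defines an element $T_\rho\in\Gal$. On $V(Q,\nu)$, it acts as $T$ if $Q(\rho)=0$ and as the identity otherwise. It fixes every $e^P$. Let $\Nor_\rho$ be the normal subgroup of $\Gal$ generated by $T_\rho$. Then $\Nor_\rho$ fixes every $e^P$ and acts trivially on $V(Q,\nu)$ when $Q(\rho)\ne0$.

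We claim that $\Nor_\rho$ acts irreducibly on $V(Q,\nu)$ when $Q(\rho)=0$. Suppose that it preserves a line $\C y$. By normality it preserves $\C\sigma y$ for every $\sigma\in\Gal$, so all these lines are eigenlines of $T_\rho$. The $\Gal$-orbit of $\partial_sy/y$ therefore has at most two elements. Applying \eqref{fixed} to their symmetric functions shows that $\partial_sy/y$ is algebraic over $\C(s)$. On the other hand, $y$ is a multiple of $E_\nu(Q)$ or $Q^{-\nu}E_{-\nu}(Q)$. The entire functions $E_{\pm\nu}$ have order $1/2$, and so have infinitely many zeros. Hence $\partial_sy/y$ is meromorphic on $\C$ with infinitely many poles, and cannot be algebraic. This proves the claim.

Now choose one root $\rho_j$ of each $Q_j$ in $\tau$. By (ii), $\Nor_{\rho_j}$ acts on $U_\tau$ only through the factor $V(Q_j,\nu_j)$. By Burnside's theorem, it spans all endomorphisms of that factor. Together these subgroups generate the full algebra $\operatorname{End}(U_\tau)$, so $U_\tau$ is irreducible.

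\emph{Step 3: $U_\tau$ determines $\tau$.} Suppose that $U_\tau\cong U_{\tilde\tau}$. Let $V=V(Q,\nu)$ be a factor of $U_\tau$, and let $\rho$ be a root of $Q$. As an $\Nor_\rho$-module, $U_\tau$ is a direct sum of copies of $V$. So $U_{\tilde\tau}$ has a factor $\widetilde V=V(\widetilde Q,\tilde\nu)$ with $\widetilde Q(\rho)=0$. This factor is unique by (ii), and there is an $\Nor_\rho$-isomorphism $\iota:V\to\widetilde V$. Comparing determinants of $T_\rho$ gives $\nu-\tilde\nu\in\Z$.

For $\sigma\in\Gal$, the map $\sigma\iota\sigma^{-1}$ is again an $\Nor_\rho$-isomorphism. By Schur's lemma,
\[
\sigma\iota=\chi(\sigma)\,\iota\sigma
\]
for a nonzero scalar $\chi(\sigma)$. In particular, $\sigma$ is scalar on $V$ if and only if it is scalar on $\widetilde V$. Taking for $\sigma$ the loop around the second root of $Q$ shows that this is also a root of $\widetilde Q$. By (i), $\widetilde Q=cQ$ with $c>0$.

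Let $\mathbf Y$ be the $2\times2$ Wronskian matrix of a basis $y_1,y_2$ of $V$, and let $\widetilde{\mathbf Y}$ be that of $\iota y_1,\iota y_2$. If $\sigma\mathbf Y=\mathbf Y\mathbf C_\sigma$, then $\sigma\widetilde{\mathbf Y}=\chi(\sigma)\widetilde{\mathbf Y}\mathbf C_\sigma$. Thus $\mathbf B=\widetilde{\mathbf Y}\mathbf Y^{-1}$ satisfies $\sigma\mathbf B=\chi(\sigma)\mathbf B$. By Abel's formula, $\det\mathbf Y$ is a constant multiple of $Q^{-\nu-1}\partial_sQ$, so $\det\mathbf B$ is a nonzero rational function. It follows that $\chi^2=1$. By \eqref{fixed}, the squares of the entries of $\mathbf B$ are rational, and so $\mathbf B$ grows at most polynomially as $s\to+\infty$.

Let $\kappa$ be the leading coefficient of $Q$. The solutions $E_\nu(z)$ and $F_\nu(z)$, and their derivatives, behave like powers of $z$ times $e^{2\sqrt z}$ and $e^{-2\sqrt z}$, respectively. Hence
\[
s^{-1}\log\|\mathbf Y(s)\|\to2\sqrt\kappa,\qquad s^{-1}\log\|\widetilde{\mathbf Y}(s)\|\to2\sqrt{c\kappa}.
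\]
Because $\widetilde{\mathbf Y}=\mathbf B\mathbf Y$, we get $c\le1$, and by symmetry $c=1$. By (iii), the two types have the same pairs $(Q_j,\nu_j+\Z)$.

We may now write $U_\tau=\C e^P\otimes U$ and $U_{\tilde\tau}=\C e^{\widetilde P}\otimes U$ with the same $U$. The isomorphism between them is a linear map of $U$ that commutes with every $\Nor_\rho$, so it is scalar by Step~2. Consequently, $\Gal$ multiplies $e^P$ and $e^{\widetilde P}$ by the same character. By \eqref{fixed}, $e^{P-\widetilde P}$ is rational. It has no zeros or poles and is therefore constant. By (iii), $P=\widetilde P$, and so $\tau=\tilde\tau$.

\emph{Step 4: conclusion.} For a polynomial $R$, the map from $\C e^P\otimes\bigotimes_j\widehat V(Q_j,\nu_j)$ to $\mathcal E$ that multiplies the factors together and by $R$ commutes with $\Gal$. By Steps~1 and~2, $f_k$ therefore generates a finite-dimensional $\Gal$-module whose composition factors are all isomorphic to $U_{\tau_k}$. Because $f_k=-\sum_{l\ne k}f_l$, each of these factors is also isomorphic to some $U_{\tau_l}$ with $l\ne k$. By Step~3 there are no such factors, so $f_k=0$. This proves (a).

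For (b), suppose that $\sum_{\bs\epsilon}R_{\bs\epsilon}F_{\bs\nu+\bs\epsilon}(\vQ)=0$. The map
\[
\bigotimes_jV(Q_j,\nu_j)\to\mathcal E,\qquad
y_1\otimes\cdots\otimes y_m\mapsto\sum_{\bs\epsilon}R_{\bs\epsilon}\prod_j(-\mathcal D_{Q_j})^{\epsilon_j}y_j
\]
commutes with $\Gal$ and annihilates $\bigotimes_jF_{\nu_j}(Q_j)\ne0$. By irreducibility it is zero. Evaluating it on a tensor basis shows that the row vector $(R_{\bs\epsilon})$ is annihilated by a Kronecker product of $2\times2$ matrices. Each is a Wronskian matrix with its second row divided by $-\partial_sQ_j$, and so is invertible. Hence every $R_{\bs\epsilon}=0$.
\end{proof}

\subsection{Model Identifiability}

A family generates \emph{identifiable finite mixtures} if the distribution of any mixture, with positive proportions $\pi_1,\ldots,\pi_G$ and distinct parameters $\bs\theta_1,\ldots,\bs\theta_G$, determines $G$ and the unordered set of pairs $(\pi_g,\bs\theta_g)$. This holds when the characteristic functions belonging to distinct parameters are linearly independent. Conversely, the coefficients of a real linear relation sum to zero, so its positive and negative parts give two equal mixtures after normalization \citep{yakowitz68}.

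One source of relations is the recurrence \eqref{rec}. For a real polynomial $R$ in $m$ variables, repeated use of it gives a finite expansion
\begin{equation}\label{expand}
R(\vz)F_{\bs\nu}(\vz)=\sum_{\vk\in\Z^m,\ \vk\ge\bs0}r_{\vk}F_{\bs\nu-\vk}(\vz),\qquad\vz\in(0,\infty)^m.
\end{equation}
The functions $F_{\bs\lambda}$ are Laplace transforms of linearly independent functions. Hence the $r_{\vk}$ are unique, and they all vanish only if $R=0$. Fix a frame, and write $\varphi_{\bs\lambda}$ for \eqref{cf}. If $\bs\nu$ is admissible and $R(\vQ)\equiv0$, then analytic continuation of \eqref{expand} gives
\begin{equation}\label{elem}
\sum_{\vk}r_{\vk}F_{\bs\nu-\vk}(\bs\psi)\,\varphi_{\bs\nu-\vk}=0.
\end{equation}
We call \eqref{elem} an \emph{elementary relation}.

\begin{Prop}\label{p1}
(a) Let $\mathcal F$ be any set of frames in $\R^p$, not necessarily with the same number of terms. The SGHDs with frame in $\mathcal F$ and arbitrary admissible indices generate identifiable finite mixtures if and only if every frame in $\mathcal F$ has full rank. If a frame does not have full rank, it yields two equal mixtures with no component distribution in common.

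(b) Every real linear relation among SGHDs with coprime frames is a sum of elementary relations.

(c) For every $\lambda_*\in\R$, the SGHDs with coprime frames, any number of terms, and all indices in $[\lambda_*,\lambda_*+2)$ generate identifiable finite mixtures. This is false for $[\lambda_*,\lambda_*+2]$.
\end{Prop}

\begin{proof}
We begin with (b). By Lemma~\ref{l2}(a), a relation splits into one relation for each type. So consider $\sum_gc_g\varphi_{\bs\lambda_g}=0$, where the frame is common and the distinct vectors $\bs\lambda_g$ are congruent modulo $\Z^m$. Let $\nu_j=\max_g\lambda_{gj}$, which is admissible. By repeated use of $F_{\lambda-2}=zF_\lambda-(\lambda-1)F_{\lambda-1}$, there are real polynomials $R_{\bs\epsilon}$ such that
\[
\sum_g\frac{c_g}{F_{\bs\lambda_g}(\bs\psi)}F_{\bs\lambda_g}(\vz)=\sum_{\bs\epsilon\in\{0,1\}^m}R_{\bs\epsilon}(\vz)F_{\bs\nu-\bs\epsilon}(\vz).
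\]
The left side vanishes at $\vz=\vQ(\vt)$. Lemma~\ref{l2}(b), applied with indices $\nu_j-1$, gives $R_{\bs\epsilon}(\vQ)\equiv0$ for each $\bs\epsilon$. Expand the right side by \eqref{expand} and compare the coefficients of each $F_{\bs\lambda}(\vz)$. This expresses the given relation as the sum of the elementary relations belonging to the pairs $(R_{\bs\epsilon},\bs\nu-\bs\epsilon)$.

For (a), a frame of full rank is coprime and has no nonzero elementary relation, by Lemma~\ref{l1}. Sufficiency therefore follows from (b).

Suppose next that a frame does not have full rank. By Lemma~\ref{l1}(b), it has a relation \eqref{elem} with a nonzero coefficient for every admissible $\bs\nu$. It remains to choose $\bs\nu$ so that the distributions in \eqref{elem} are distinct. Almost every $\bs\nu$ will do, provided that the set $\{\bs\lambda:\varphi_{\bs\lambda}=\varphi_{\bs\lambda+\vk}\}$ is null for each nonzero $\vk\in\Z^m$. If it were not null, real analyticity in $\bs\lambda$ would give $\varphi_{\bs\lambda}=\varphi_{\bs\lambda+\vk}$ whenever both indices are admissible. Choose $j$ with $k_j\ne0$ and let all other indices tend to $-\infty$, so that the corresponding weights tend to zero in probability. It follows that $F_{\lambda}(Q_j(\vt))/F_{\lambda}(\psi_j)$ is unchanged when $\lambda$ is shifted by $k_j$. It also tends to $1$ as $\lambda\to-\infty$, so it is identically $1$. This contradicts $\bs\Sigma_j\ne\bs0$.

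For (c), each residue class has exactly two representatives in $[\lambda_*,\lambda_*+2)$, and they are consecutive. Linear independence follows from the two parts of Lemma~\ref{l2}. For the closed interval, take $m=2$, $\psi_1>0$ and $Q_2=Q_1+c$ with $c>0$. This frame is coprime. Put $\nu=\lambda_*+2$ and $\langle\lambda,\eta\rangle=F_\lambda(Q_1)F_\eta(Q_2)$. Multiplying $Q_2=Q_1+c$ by $\langle\nu,\nu\rangle$ and using \eqref{rec} gives
\begin{equation}\label{five}
\langle\nu,\nu-2\rangle+(\nu-1)\langle\nu,\nu-1\rangle
=\langle\nu-2,\nu\rangle+(\nu-1)\langle\nu-1,\nu\rangle+c\langle\nu,\nu\rangle.
\end{equation}
The last product is proportional to none of the other four, because $F_\nu$ is not proportional to $F_{\nu-1}$ or $F_{\nu-2}$. Hence \eqref{five} gives a nontrivial relation among distinct distributions.
\end{proof}

\begin{Cor}\label{c1}
The distribution of an MJGHD with positive proportions and distinct components determines $G$ and, up to the order of the components, every $\pi_g$, every $q_g$ and the parameters \eqref{dict}. The representation is unique even among all finite mixtures of SGHDs of full rank. Under the convention $\phi_1>\cdots>\phi_q>b$, it determines, for each component, all $\phi_j$, $\Omega_j$ and $\lambda_j$, the vectors $\bs\Gamma\bs\mu$ and $\bs\Gamma\bs\beta$, and the directions $\pm\bs\gamma_1,\ldots,\pm\bs\gamma_q$.
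\end{Cor}

\begin{proof}
Apply Proposition~\ref{p1}(a) to the set of all frames of full rank, and then invert \eqref{dict}. We have $q=m-1$ and $\Omega_j=2\sqrt{\psi_j}$. The matrix $2\bs\Sigma_j/\Omega_j$ gives $\phi_j$ and $\bs\Pi_j$, and $\bs\Gamma\bs\beta=\sum_j2\bs\alpha_j/\Omega_j$. The convention fixes the order of the terms.
\end{proof}

No further feature of $\bs\Gamma$ is identifiable, because the listed quantities determine the distribution.

\subsection{Parameter Estimation}

Rates of estimation depend on linear independence of the derivatives of the component distributions \citep{chen95,ho16}. We settle the first-order question for a class of models that includes the JGHD.

\begin{Definition}\label{d3}
A block model is a smooth submanifold $\Theta$ of SGHD parameter vectors, with $m$ ordered terms and $\bs\Sigma_0=\bs0$, such that:
\begin{itemize}
\item[(i)] $\psi_j>0$, $\bs\alpha_j$ lies in the range of $\bs\Sigma_j$, and $\R^p$ is the direct sum of these $m$ ranges, whose dimensions are constant on $\Theta$;
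\item[(ii)] $\Theta$ is preserved when any one $Q_j$ is replaced by $aQ_j+c$, where $a>0$ and $a\psi_j+c>0$.
\end{itemize}
Two components $g\ne h$ are adjacent if, after reordering terms, they have the same frame and $\bs\lambda_g-\bs\lambda_h$ is an integer vector with $\sum_j|\lambda_{gj}-\lambda_{hj}|\le2$.
\end{Definition}

The JGHDs with a given $q$ form a block model in the coordinates \eqref{dict}, which remove the redundancy in $\bs\Gamma$. Ordering the $\phi_j$ only selects an open subset. The GHDs also form a block model, as do the versions of the JGHD with non-orthogonal axes or other block sizes.

Let $\bs\Psi=(\bs\pi,\bs\theta_1,\ldots,\bs\theta_G)$, where $\bs\pi$ lies in the open simplex and $\bs\theta_g$ lies in a block model $\Theta_g$. Let $f$ be the mixture density. A dot denotes differentiation along a smooth curve through $\bs\Psi$, and the Fisher information is the quadratic form $\dot{\bs\Psi}\mapsto\int\dot f^2/f$. The complete-data score is a polynomial in $\vX$, $W_j^{\pm1}$ and $\log W_j$, with locally bounded moments. Hence the information is finite, and the characteristic function may be differentiated under the integral sign. We write $d$ for Euclidean distance between parameter vectors, minimized over the labellings of components and terms; it is infinite if their numbers cannot be matched.

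\begin{Prop}\label{p2}
The Fisher information at $\bs\Psi$ is nonsingular if and only if no two components are adjacent. If two components are adjacent, there are $c>0$ and $\bs\Psi_n\to\bs\Psi$ such that, for all large $n$, every estimator $\hat{\bs\Psi}$ based on $n$ independent observations satisfies
\[
\max_{\bs\Psi^*\in\{\bs\Psi,\bs\Psi_n\}}\Pr\nolimits_{\bs\Psi^*}\{d(\hat{\bs\Psi},\bs\Psi^*)\ge cn^{-1/4}\}\ge\tfrac14.
\]
\end{Prop}

\begin{proof}
Put $c_g=\pi_g/F_{\bs\lambda_g}(\bs\psi_g)$. Let $\mathcal K=\{\bs0,\pm\mathbf e_1,\ldots,\pm\mathbf e_m\}$, where the $\mathbf e_j$ are the unit vectors. Two components with the same frame are adjacent exactly when $\bs\lambda_g+\mathcal K$ meets $\bs\lambda_h+\mathcal K$.

\emph{No adjacent components.} Suppose that $\dot f=0$. Then the derivative of $\sum_gc_ge^{i\bs\xi_g'\vt}F_{\bs\lambda_g}(\vQ_g(\vt))$ vanishes. The derivative of the $g$th summand lies in $\mathcal S_\tau$, where $\tau$ is the type of component $g$. By Lemma~\ref{l2}(a), we may restrict the sum to one type. Label the terms so that $\vQ_g=\vQ$ at $\bs\Psi$ for all of its components. The identity extends analytically to $\vt=\mathbf x-i\vv$ whenever all $Q_j(-i\vv)>0$, because this tube is convex and $\operatorname{Re}Q_j(\mathbf x-i\vv)\ge Q_j(-i\vv)$. We take $\vt=-i\vv$.

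Write $\bs\Sigma_j=2\mathbf M_j\mathbf M_j'$ and $\bs\alpha_j=2\mathbf M_j\mathbf d_j$, where $\mathbf M_j$ has full column rank. Then
\[
z_j:=Q_j(-i\vv)=\kappa_j-\|\vu_j\|^2,\qquad
\vu_j=\mathbf M_j'\vv+\mathbf d_j,\qquad\kappa_j=\psi_j+\|\mathbf d_j\|^2.
\]
By Definition~\ref{d3}(i), $\vu=(\vu_1,\ldots,\vu_m)$ is an affine coordinate system on $\R^p$. Let $\mathcal H$ be the span of the linear forms in $\vu$, the bilinear forms in $(\vu_j,\vu_k)$ with $j\ne k$, and the traceless quadratic forms in each $\vu_j$. Because the ranks are constant, the factorization extends smoothly along the curve of each component. Therefore $\dot Q_{gj}(-i\vv)$ is a constant plus the inner product of $\vu_j$ with an affine function of $\vu$. We may thus write
\[
-c_g\dot Q_{gj}(-i\vv)=a_{gj}+r_{gj}z_j+H_{gj}(\vu),\qquad
\dot c_g+c_g\dot{\bs\xi}_g'\vv=a_{g0}+H_{g0}(\vu),
\]
with constants $a_{gj},r_{gj}$ and with $H_{gj}\in\mathcal H$.

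Divide the identity by $e^{\bs\xi'\vv}$ and use $zF_{\lambda+1}=\lambda F_\lambda+F_{\lambda-1}$. It becomes
\begin{equation}\label{lap}
\int_{(0,\infty)^m}\{a(\vw)+H(\vw,\vu)\}\prod_je^{-1/w_j-z_jw_j}\frac{dw_j}{w_j}=0,
\end{equation}
where
\begin{align*}
a(\vw)&=\sum_g\vw^{\bs\lambda_g}\Big[a_{g0}+\sum_j\big\{a_{gj}w_j+r_{gj}(\lambda_{gj}+w_j^{-1})+c_g\dot\lambda_{gj}\log w_j\big\}\Big],\\
H(\vw,\vu)&=\sum_g\vw^{\bs\lambda_g}\Big[H_{g0}(\vu)+\sum_jw_jH_{gj}(\vu)\Big].
\end{align*}
Fix $\vz\in\prod_j(0,\kappa_j)$. The left side of \eqref{lap} is a constant plus an element of $\mathcal H$, and it vanishes on the product of the spheres $\|\vu_j\|^2=\kappa_j-z_j$. Both summands are then zero. Indeed, the sign changes $\vu_j\mapsto-\vu_j$ isolate each linear and each bilinear form, and these vanish by homogeneity. Averaging what remains over all spheres shows that the constant is zero. Averaging over all but the $j$th sphere shows that the $j$th traceless form is zero.

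This holds for an open set of $\vz$, so uniqueness of Laplace transforms gives $a\equiv0$ and $H\equiv0$. The sets $\bs\lambda_g+\mathcal K$ are disjoint, and the functions $\vw^{\bs\lambda}$ and $\vw^{\bs\lambda}\log w_j$ are linearly independent. Hence all $\dot\lambda_{gj}$, $r_{gj}$, $a_{gj}$ and $H_{gj}$ vanish, including $a_{g0}$ and $H_{g0}$. It follows that $\dot Q_{gj}$, $\dot{\bs\xi}_g$ and $\dot c_g$ vanish, and then so does $\dot\pi_g$. Thus $\dot{\bs\Psi}=\bs0$.

\emph{Adjacent components.} Suppose that components 1 and 2 have the same frame and that $\bs\lambda_1+\vk_1=\bs\lambda_2+\vk_2$ with $\vk_1,\vk_2\in\mathcal K$. Given the weights, $\vX$ has the same distribution in both components. We merge their labels, so that the weights have density $h_1+h_2$ on the merged label, where
\[
h_g(\vw)=c_g\prod_jw_j^{\lambda_{gj}-1}e^{-1/w_j-\psi_jw_j}.
\]
For small $|\varepsilon|$, replace $h_1+h_2$ by
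\[
h^{(\varepsilon)}=h_1\exp(\varepsilon\vw^{\vk_1}/c_1)+h_2\exp(-\varepsilon\vw^{\vk_2}/c_2),
\]
and renormalize the whole mixture. The terms linear in $\varepsilon$ cancel. With $S=1+\sum_j(w_j+1/w_j)$, we obtain
\[
|h^{(\varepsilon)}-h^{(0)}|\le C\varepsilon^2S^2e^{C|\varepsilon|S}h^{(0)}.
\]
The variable $S$ has a finite exponential moment. Thus the normalizing constant is $1+O(\varepsilon^2)$, and the $\chi^2$-divergence of the perturbed latent distribution from the original one is $O(\varepsilon^4)$. By the data-processing inequality, the same bound holds for the distribution of $\vX$.

If $\vk_1=\bs0$, the perturbation multiplies the mass of component 1 by $e^{\varepsilon/c_1}$. If $\vk_1=\mathbf e_j$, it replaces $Q_{1j}$ by $Q_{1j}-\varepsilon/c_1$. If $\vk_1=-\mathbf e_j$, it replaces $Q_{1j}$ by $(1-\varepsilon/c_1)Q_{1j}$, as rescaling $w_j$ shows. In each case the mass changes smoothly, and component 2 behaves likewise. By Definition~\ref{d3}(ii), we have a smooth curve $\bs\Psi(\varepsilon)$ in the model with nonzero velocity. By Fatou's lemma, the information in this direction is zero.

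Finally, let $\bs\Psi_n=\bs\Psi(\delta n^{-1/4})$. The $\chi^2$-divergence between the two samples is at most $(1+C\delta^4/n)^n-1$. For small $\delta>0$, their total variation distance is therefore at most $1/2$, while $d(\bs\Psi_n,\bs\Psi)\ge2cn^{-1/4}$ for some $c>0$. The events $\{d(\hat{\bs\Psi},\bs\Psi^*)<cn^{-1/4}\}$ for the two values of $\bs\Psi^*$ are disjoint. So the two error probabilities sum to at least $1/2$, as in Le Cam's two-point method.
\end{proof}

The number of components and the dimensions $q_g$ can now be recovered from data. We use a minimum-distance rule in the spirit of \citet{henna85}. For $q=0,\ldots,p-1$, fix a compact set $\mathcal C_q$ of JGHD parameters with subspace dimension $q$. Let $\mathcal M_G$ be the compact set of parameter vectors with $G$ components from $\bigcup_q\mathcal C_q$ and with $\bs\pi$ in the closed simplex. Let $\varphi_{\bs\Psi}$ be the characteristic function of the mixture, $\hat\varphi_n$ the empirical characteristic function, and $\|\cdot\|$ the $L^2$ norm under the standard Gaussian measure. Define $\hat G$ as the least $G$ for which
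\[
\min_{\bs\Psi^*\in\mathcal M_G}\|\hat\varphi_n-\varphi_{\bs\Psi^*}\|\le n^{-1/3},
\]
with $\hat G=1$ if there is none. Let $\hat{\bs\Psi}$ be a minimizer over $\mathcal M_{\hat G}$.

\begin{Cor}\label{c2}
Let the true parameter $\bs\Psi\in\mathcal M_G$ have positive proportions and distinct components. With probability tending to one, $\hat G=G$ and the estimated subspace dimensions are $q_1,\ldots,q_G$, up to order. Moreover, $d(\hat{\bs\Psi},\bs\Psi)\to0$ in probability. If no two components are adjacent, then $d(\hat{\bs\Psi},\bs\Psi)=O_P(n^{-1/2})$.
\end{Cor}

\begin{proof}
We have $\mathbb E\|\hat\varphi_n-\varphi_{\bs\Psi}\|^2\le1/n$. By Corollary~\ref{c1} and compactness, $\varphi_{\bs\Psi}$ is at a positive distance from the mixtures with fewer components. Hence $\hat G=G$ with probability tending to one, and on this event
\[
\|\varphi_{\hat{\bs\Psi}}-\varphi_{\bs\Psi}\|\le2\|\hat\varphi_n-\varphi_{\bs\Psi}\|=O_P(n^{-1/2}).
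\]
By Corollary~\ref{c1}, the only points of $\mathcal M_G$ with characteristic function $\varphi_{\bs\Psi}$ are relabellings of $\bs\Psi$. Compactness gives consistency. Different vectors $(q_1,\ldots,q_G)$ index disjoint compact pieces of $\mathcal M_G$, so the dimensions are correct with probability tending to one.

For the rate, it suffices to show that $\|\varphi_{\bs\Psi^*}-\varphi_{\bs\Psi}\|\ge c\,d(\bs\Psi^*,\bs\Psi)$ near each relabelling of $\bs\Psi$. Otherwise, there is a sequence tending to such a point along which the ratio tends to zero. Along a subsequence, the directions of approach converge to a unit tangent vector. By Fatou's lemma, $\dot\varphi=0$ in that direction, which contradicts Proposition~\ref{p2}.
\end{proof}

\section{Examples}

\subsection{Factors with Noise in Every Direction}

In the JGHD, the last weight acts only on the orthogonal complement of the cluster's subspace. Suppose instead that $\bs\Sigma_j=\mathbf a_j\mathbf a_j'$ for $j\le q$, with linearly independent loadings $\mathbf a_j$, and that $\bs\Sigma_{q+1}$ is positive definite. By Lemma~\ref{l1}(d), such components generate identifiable mixtures for unknown $q_g\le p-1$, even with an additional unknown Gaussian term. If $q=p$, there are $p+1$ weights, and every such frame yields non-identifiable mixtures.

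More generally, taking $\vv=\bs0$ in \eqref{rank} shows that linearly independent skewness vectors suffice, whatever the scale matrices. Thus \eqref{rank} holds for almost all skewness vectors when $m\le p$, and never holds when $m>p$.

\subsection{One Cluster or Two}

Take two terms with the same skewness and the same positive definite scale matrix, and let $\psi_2=\psi_1+c$ with $\psi_1,c>0$. With $\nu=1$, identity \eqref{five} reads
\[
\varphi_{(1,-1)}=\frac{\psi_1}{\psi_2}\,\varphi_{(-1,1)}+\frac{c}{\psi_2}\,\varphi_{(1,1)},
\]
where we have used $F_{-1}(z)=zF_1(z)$ to normalize. In every dimension, therefore, a single component with two weights can equal a mixture of two others.

\section{Conclusion}

Mixtures of JGHDs were shown to be identifiable without knowledge of the subspace dimensions. In the larger class of SGHDs with free indices, the rank condition \eqref{rank} is necessary and sufficient. For coprime frames, all failures come from the Bessel recurrence combined with a polynomial relation among the quadratics $Q_j$. For JGHDs and other block models, adjacency describes the singular Fisher information exactly.

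Some cases remain outside these results. Symmetric $t$ terms of rank one are not covered, because their quadratics are not squarefree. Gamma weights are not covered either, and they cannot all be added. The asymmetric Laplace characteristic function is proportional to $(a-it)^{-1}+(c+it)^{-1}$, so two values of $a$ and two values of $c$ give four linearly dependent distributions. At adjacent components we have proved a lower bound but not the exact rate. Finally, Corollary~\ref{c2} concerns a minimum-distance estimator; it does not establish consistency of the Bayesian information criterion used by \citet{tang17}.

\end{document}
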